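\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\tcbset{colback=red!5!white,colframe=red!50!black}

\title{One Sparse Context Proves Singular Vector--Feature Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The singular vectors of an attention head are often read as the features that the head uses. Franco, Loughridge and Crovella supported this reading with a theorem: in a teacher--student model, the attention loss has a unique minimizer, which has rank one and whose singular vectors are whitened features. Their proof uses three lemmas and the inversion of two second-moment matrices. We ask how much of this is needed. First, we prove the theorem, under the same hypotheses, from Jensen's inequality and a single context, in which the query holds one feature, one key holds one feature, and another key is empty. We then obtain a stronger form of their approximate alignment bound without perturbation theory. Finally, we show by example that the theorem depends on its formal definition of the teacher.
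\end{abstract}

\section{Introduction}

To interpret a language model, one needs to know which directions in activation space its components respond to. For an attention head, natural candidates are the singular vectors of the QK matrix $\Omega=W_Q^\top W_K$, and experiments have found these directions to be meaningful \citep{merullo,pan}.

\citet{franco} call this phenomenon \emph{singular vector--feature (SVF) alignment}, and give a model in which it can be proved. Their main theorem (Theorem~1 of that paper) identifies the QK matrix that minimizes the attention loss when one feature pair is of interest. Their results on exact and approximate alignment both rest on it, so it is worth having its proof in the plainest possible form.

\begin{tcolorbox}[title=Research Question]
Which property of the training distribution forces a head to recover its teacher? Can that property be checked without computing any token statistics?
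\end{tcolorbox}

The answer is that tokens with one feature, and tokens with none, occur with positive probability. Any wrong QK matrix is exposed by a context built from such tokens.

\begin{tcolorbox}[title=Main Results]
\begin{itemize}
\item The main theorem of \citet{franco} has a complete proof consisting of one identity, one inequality and one event (Appendix~\ref{app:alignment}).
\item The approximate alignment theorem follows in two lines, with a better bound and fewer assumptions.
\end{itemize}
\end{tcolorbox}

\section{Background}

The closest work is the original proof, which is the only one we know for this theorem. \citet{franco} write the loss as an entropy plus a KL divergence, and show that equal softmax outputs force logits to agree up to a shift. They next collect the key differences $s_j-s_1$ into a matrix $\Delta$ and use independence to reach
\[
\E[rr^\top]\,(\Omega-\Omega_T)\,\E[\Delta\Delta^\top]=0 ,
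\]
where $r$ is the query and $\Omega_T$ is the teacher. Last, they compute both second moments and show that each is invertible.

The general principle behind that proof, and ours, is classical. Cross-entropy is minimized only by the true distribution; this is Gibbs' inequality, or the information inequality of likelihood theory \citep{newey}. An attention head is also a conditional logit model with covariates $rs_j^\top$. For such models \citet{mcfadden} obtains uniqueness from the Hessian of the log-likelihood and a rank condition. Following that route here would mean differentiating twice and then verifying the rank condition. For attention over a discrete vocabulary, \citet{ildiz} characterize recovery of the true weights through the connectivity of token co-occurrence graphs.

A second line of work identifies a head from \emph{chosen} inputs. \citet{bhattamishra} use two-token inputs, each of which reveals one linear measurement of the QK matrix, and \citet{sarangi} recover the matrix from log-ratios of attention weights on chosen probes. Our context is a probe of this kind.

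Neither Jensen's inequality nor the use of probes is new. What we add is the observation that \textbf{the token distribution of \citet{franco} already contains the probes.} This removes the moment calculations, the factorization and the inversions. Applying Jensen's inequality directly to the logit errors also does the work of their two remaining lemmas in one step.

\section{Methods}\label{sec:methods}

We use the model of \citet[Appendix~B.2]{franco} without change. The query features $x_1,\dots,x_N$ and key features $y_1,\dots,y_N$ are unit vectors in $\R^D$, forming the columns of matrices $X$ and $Y$. Put $\Sigma_X=XX^\top$ and $\Sigma_Y=YY^\top$, and assume both are invertible.

A \emph{context} consists of a query $r$ and keys $s_1,\dots,s_m$, generated as
\[
r=\sum_{i=1}^N a_i x_i,\qquad s_j=\sum_{k=1}^N b_{jk}\,y_k ,
\]
where all $a_i$ and $b_{jk}$ are independent Bernoulli$(p)$ variables. On this context, a head with matrix $\Omega\in\R^{D\times D}$ gives key $j$ the attention
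\[
p_\Omega(j)=\frac{\exp(r^\top\Omega s_j)}{\sum_{l=1}^m\exp(r^\top\Omega s_l)} .
\]
For a fixed $\alpha>0$, the teacher is the head with matrix
\[
\Omega_T=\alpha\,uv^\top,\qquad u=\Sigma_X^{-1}x_1,\quad v=\Sigma_Y^{-1}y_1 ,
\]
and we write $p_T$ for its attention. The student is trained on the population cross-entropy
\[
\Loss(\Omega)=\E\Big[-\sum_{j=1}^m p_T(j)\log p_\Omega(j)\Big].
\]
We write $u_1,v_1$ for the top left and right unit singular vectors of the minimizer $\Omega^\star$. Since their signs are arbitrary, angles are measured between lines.

\section{One Context Separates Student from Teacher}

\paragraph{Exact Recovery.}
\emph{Why can no other matrix match the teacher?} A student never beats the teacher on any context, so it is enough to find one context on which it does strictly worse. Softmax hides an error that is common to all the logits. However, an empty key has logit zero under every matrix, so in its presence no error can hide. A query holding only $x_i$ and a key holding only $y_k$ then test the single number $x_i^\top\Omega y_k$, and these numbers determine $\Omega$.

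\begin{thm}
(Informal) The only minimizer of the attention loss is the teacher. It has rank one, and its singular vectors point along the whitened features $\Sigma_X^{-1}x_1$ and $\Sigma_Y^{-1}y_1$.
\end{thm}

Appendix~\ref{app:alignment} gives the formal statement and its proof. As in \citet{franco}, isotropy makes the whitening trivial.

\begin{cor}
If $\Sigma_X$ and $\Sigma_Y$ are multiples of the identity, then $u_1=\pm x_1$ and $v_1=\pm y_1$.
\end{cor}
\begin{proof}
In this case $\Sigma_X^{-1}x_1$ and $\Sigma_Y^{-1}y_1$ are multiples of the unit vectors $x_1$ and $y_1$.
\end{proof}

\paragraph{Approximate Alignment.}
For anisotropic features, \citet{franco} bound the misalignment using a Neumann series, Weyl's inequality and Wedin's theorem. But the singular vectors are already known exactly, so one only has to ask how far $\Sigma_X$ can turn a vector. Theorem~\ref{thm:approx} (Appendix~\ref{app:alignment}) does this directly. It shows that query-side misalignment is bounded by query-side anisotropy alone, and likewise for keys.

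\begin{tcolorbox}[title=Results: Alignment]
\begin{itemize}
\item Every incorrect head is exposed by a context with two single-feature tokens and one empty key.
\item On each side of the head, the sine of the misalignment is at most the anisotropy of that side's features.
\end{itemize}
\end{tcolorbox}

\section{Discussion}

\paragraph{Limitations.}
Like the original, the theorem concerns the global minimizer of the population loss. The context we use is exponentially rare in $N$. This does not matter for uniqueness, but second moments are likely to be the better tool for convergence rates or sample sizes. We do not revisit the separate result of \citet{franco} on feature orthogonalization.

\paragraph{Which Teacher?}
The body of \citet{franco} describes the teacher informally, as giving logit 1 when both features of interest are present and logit 0 otherwise. Their formal theorem uses $\Omega_T$, and that is the theorem we prove. The distinction matters. In Appendix~\ref{app:indicator} we show that the two teachers coincide when each feature of interest lies outside the span of the other features on its side. We also show that, without such a condition, the conclusion can fail for the indicator teacher.

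\section{Conclusions}

In this model, SVF alignment follows from two facts: the logarithm is strictly concave, and the sampler sometimes presents features one at a time. Feature covariance plays no part in the recovery argument. It appears in the answer because it appears in the definition of the teacher.

\appendix
\setcounter{thm}{0}

\section{Theoretical Results}

\subsection{Roadmap to the Theorems}

\begin{description}
\item[Theorem~\ref{thm:main}] is the main theorem of \citet{franco}. Its proof uses nothing else in this appendix.
\item[Theorem~\ref{thm:approx}] strengthens their approximate alignment theorem.
\item[Proposition~\ref{prop:indicator}] compares the formal teacher with the informal one.
\end{description}

\subsection{Analysis of SVF Alignment}\label{app:alignment}

\subsubsection{Setting}

Tokens, heads and the loss are as in Section~\ref{sec:methods}. There are finitely many contexts, so every expectation is a finite sum. Invertibility of $\Sigma_X$ and $\Sigma_Y$ says that the $x_i$ span $\R^D$ and that the $y_k$ span $\R^D$.

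\subsubsection{Results}

\begin{thm}\label{thm:main}
\emph{\textbf{The Teacher is the Only Minimizer.}}
Let $0<p<1$ and $m\ge2$, and let $\Sigma_X,\Sigma_Y$ be invertible. Then $\Loss(\Omega)>\Loss(\Omega_T)$ for every $\Omega\ne\Omega_T$. Hence the unique minimizer is
\[
\Omega^\star=\alpha\,(\Sigma_X^{-1}x_1)(\Sigma_Y^{-1}y_1)^\top ,
\]
which has rank one, with $u_1\propto\Sigma_X^{-1}x_1$ and $v_1\propto\Sigma_Y^{-1}y_1$.
\end{thm}

\begin{proof}
Let $M=\Omega-\Omega_T\ne0$, and let $z_j=r^\top Ms_j$ be the error in the $j$th logit. Then $p_\Omega(j)=p_T(j)e^{z_j}/\sum_l p_T(l)e^{z_l}$, so
\begin{equation}\label{eq:gap}
\Loss(\Omega)-\Loss(\Omega_T)
=\E\Big[\log\sum_j p_T(j)\,e^{z_j}-\sum_j p_T(j)\,z_j\Big].
\end{equation}
The weights $p_T(j)$ are positive and $\log$ is strictly concave. By Jensen's inequality, the bracket is nonnegative, and is positive unless all the $z_j$ are equal.

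Both feature sets span $\R^D$, so $x_i^\top My_k\ne0$ for some $i,k$. With probability at least $p^2(1-p)^{3N-2}>0$, the context has
\[
r=x_i,\qquad s_1=y_k,\qquad s_2=0 .
\]
There $z_1\ne0=z_2$, so \eqref{eq:gap} is positive. Finally, $\Omega_T=\alpha uv^\top$ with $u,v\ne0$, so it has rank one and singular vectors along $u$ and $v$.
\end{proof}

A rank-one matrix can be written as $W_Q^\top W_K$ for any head dimension $H\ge1$. So the conclusion also holds when the loss is minimized over $W_Q$ and $W_K$.

\paragraph{The query as a key.}
The same argument covers self-attention, where $X=Y$ and $r=s_m$. There the query is not independent of the key differences, so the factorization in the original proof does not apply. Identity \eqref{eq:gap} is unchanged. The events $\{r=x_i,\ s_1=y_k\}$ and $\{r=x_i,\ s_1=0\}$ both have positive probability, and they give the same $z_m$ but different $z_1$. Hence $z_1\ne z_m$ on at least one of them.

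\begin{thm}\label{thm:approx}
\emph{\textbf{Misalignment is Bounded by Anisotropy.}}
Under the hypotheses of Theorem~\ref{thm:main}, write $\Sigma_X=\frac ND(I+E_X)$ and $\Sigma_Y=\frac ND(I+E_Y)$. Then
\[
\sin\angle(u_1,x_1)\le\|E_X\|_2,\qquad \sin\angle(v_1,y_1)\le\|E_Y\|_2 .
\]
\end{thm}

\begin{proof}
The first sine is the distance from $u_1$ to the line spanned by $x_1$. By Theorem~\ref{thm:main}, that line contains $\frac DN\Sigma_Xu_1=u_1+E_Xu_1$, so the distance is at most $\|E_Xu_1\|\le\|E_X\|_2$. The key side is identical.
\end{proof}

This is the elementary bound on the angle through which an operator turns a vector, familiar from the theory of operator angles begun by \citet{gustafson}. For comparison, \citet{franco} set $\tau=4\|E_X\|_2\|E_Y\|_2+2\|E_X\|_2+2\|E_Y\|_2$, and bound both sines by $\tau/(1-\tau)$ when $\tau<1$ and by $2\tau$ when $\tau<1/2$. Theorem~\ref{thm:approx} gives at most $\tau/2$, which is strictly smaller than both whenever $\tau>0$.

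\subsection{Indicator Targets}\label{app:indicator}

\subsubsection{Setting}

We keep the tokens and the student, but give key $j$ the target logit $a_1b_{j1}$. This equals 1 when $x_1$ is present in the query and $y_1$ is present in key $j$, and equals 0 otherwise. Let $\Loss_{\mathrm{ind}}$ be the resulting cross-entropy loss.

\subsubsection{Results}

\begin{prop}\label{prop:indicator}
\emph{\textbf{The Two Teachers Can Differ.}}
Let $0<p<1$.
\begin{enumerate}
\item[(a)] If $x_1\notin\operatorname{span}(x_2,\dots,x_N)$ and $y_1\notin\operatorname{span}(y_2,\dots,y_N)$, then $\Loss_{\mathrm{ind}}=\Loss$ with $\alpha=1$, so Theorem~\ref{thm:main} applies.
\item[(b)] Let $D=m=2$, $X=[e_1,\,-e_1,\,e_2]$ and $Y=[e_1,\,e_2,\,-e_2]$. Then no multiple of $(\Sigma_X^{-1}x_1)(\Sigma_Y^{-1}y_1)^\top$ is a stationary point of $\Loss_{\mathrm{ind}}$.
\end{enumerate}
\end{prop}

\begin{proof}
(a) Choose $w$ with $w^\top x_1=1$ and $w^\top x_i=0$ for $i\ge2$. Then $\Sigma_Xw=x_1$, so $w=u$ and $u^\top r=a_1$. Likewise $v^\top s_j=b_{j1}$. Thus $r^\top uv^\top s_j=a_1b_{j1}$.

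(b) Both $\Sigma_X$ and $\Sigma_Y$ are diagonal, so the matrices in question are $\Omega=c\,e_1e_1^\top$ with $c\in\R$. We have $r=(a_1-a_2,\,a_3)^\top$, and the first coordinate of $s_1-s_2$ is $d=b_{11}-b_{21}$. The gap between the two logits is therefore $c(a_1-a_2)d$ for the student and $a_1d$ for the target.

Let $g(t)=(1+e^{-t})^{-1}-\frac12$, which is odd. The derivative of two-key cross-entropy in the student's gap $t$, at target gap $t^\star$, is $g(t)-g(t^\star)$. Hence
\[
\frac{\partial\Loss_{\mathrm{ind}}}{\partial\Omega_{21}}
=\E\big[a_3\,d\;g\big(c(a_1-a_2)d\big)\big]-\E\big[a_3\,d\;g(a_1d)\big].
\]
The first expectation vanishes, since $a_1-a_2$ is symmetric and independent of $(a_3,d)$. The second equals $\Pr(a_1=a_3=1,\ d\ne0)\,g(1)=2p^3(1-p)\,g(1)>0$.
\end{proof}

\end{document}
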